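# Near-Optimal Coresets over Multiple Tables: A Tight √2 Threshold for Group-based Gradient Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training on a join of many tables is expensive, and a coreset can replace the join by a few weighted tuples. Wang, Chai, Tang, Liu and Li bounded the gradient error of such a coreset through groups of join tuples, and called the resulting selection problem GGEM. They proved that GGEM is NP-hard and obtained a $(1-1/e-\epsilon)$-approximation for an associated utility. That guarantee takes time at least linear in the size of the join, and it gives no approximation ratio for the error bound itself.

In this paper, we approximate the error bound within $\sqrt2+\epsilon$, in time near-linear in the input tables and polylogarithmic in the size of the join. The result holds for every acyclic join and every feature dimension. For a fixed budget $K$ we return at most $K$ tuples. For unrestricted $K$ we return $O(K\log(1/\epsilon))$ tuples in polynomial time. We also prove that $\sqrt2$ is optimal in both cases. Under the Exponential Time Hypothesis, the ratio $\sqrt2-\epsilon$ requires time $I^{\Omega(m)}$ on $m$ tables of total size $I$, even if $K=1$ and any number of tuples may be returned.

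## 1 INTRODUCTION

*Feature augmentation* joins a base table with other tables to obtain more informative training data. *Coreset selection* shrinks training data to a weighted subset with nearly the same gradient [2]. Since a join can be far larger than its tables, one would like to select the coreset directly from the tables.

Wang et al. [1] formalized this task as *group-based gradient approximation error minimization* (GGEM). The $N$ join tuples are partitioned into groups. Each group is assigned to a coreset tuple and pays its size times its largest distance to that tuple. The total payment $E(C)$ bounds the gradient error of the coreset $C$, up to a Lipschitz constant. Their algorithm RECON greedily maximizes the submodular utility $U(C)=N-E(C)/\Delta$, where $\Delta$ normalizes distances, and achieves the ratio $1-1/e-\epsilon$.

**Example 1.** *[Limitations of the Greedy Guarantee.]*

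**Quality.** *Take one table with $w$ copies of $-1$, one copy of $0$ and $w$ copies of $1$. Each row is its own group, and $K=2$. The greedy rule selects $0$ and then an endpoint, so $E=w$. The optimum is $E=1$. The greedy utility is nevertheless more than $3/4$ of the best utility.*

**Time.** *On tables with $n$ rows and $d$ features, RECON takes time $O(n^2d+nKS)$, and its ratio is proved for the sample size $S=(N/K)\log(1/\epsilon)$. The second term is then $nN\log(1/\epsilon)$. A join of $m$ tables can have $N=n^m$.*

The **problem** we study is **how well $E$ can be minimized without spending time comparable to the size of the join.**

**Key Idea.** We replace each group by its minimum enclosing ball, which can be approximated by a few passes over the tables. What remains is a median problem on the ball centers. Good tuples for that problem can be found by nearest-neighbor queries, which also take one pass each. The balls cost a factor $\sqrt2$, and the restriction to these tuples costs only $1+\epsilon$.

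**Challenges.**

- **(C1)** The coreset must consist of join tuples. How do we reduce exponentially many choices to a short list, without even computing a ball for every group?
- **(C2)** The value $E(C)$ can be evaluated exactly in $|C|$ passes. Why can no algorithm use this information to beat $\sqrt2$?

**Our Methodology.** For **C1**, our algorithm ENCORE (ENclosing-ball COREset) samples groups, compresses their centers, and queries the means of small sets of centers. For **C2**, we build a join whose tuples contain a covering of a Hamming space. The covering is complete if a given formula is unsatisfiable. Otherwise it leaves a hole of almost the largest possible radius. Tensor codes make this join small enough to write down.

**Contributions.** Let $I$ be the total size of the tables.

(1) We show that the utility guarantee of [1] cannot be improved in its ratio or, essentially, in its dependence on $N$ (Theorem 1). This is why we work with $E$.

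(2) We prove that no efficient algorithm approximates $E$ within $\sqrt2-\epsilon$ (Theorem 2). This strengthens the NP-hardness theorem of [1] to a tight inapproximability bound, under standard stronger hypotheses.

(3) We attain $\sqrt2+\epsilon$, and with it the best possible additive error for $U$ (Theorem 3).

In the following comparison, $\tau=I\cdot\log^{O(1)}(IN)\cdot(K/\epsilon)^{O(1/\epsilon^2)}$.

| Method | Tuples | Ratio for $E$ | Time |
|---|---|---|---|
| RECON [1] | $K$ | no guarantee | $O(n^2d+nN\log(1/\epsilon))$ |
| Theorem 3(a) | $O(K\log(1/\epsilon))$ | $\sqrt2+\epsilon$ | $\tau$ |
| Theorem 3(b) | $K$ | $\sqrt2+\epsilon$ | $\tau+(K/\epsilon)^{O(K/\epsilon^2)}$ |
| Theorem 3(c) | $K$ | $\sqrt{10}+\epsilon$ | $\tau$ |
| Theorem 2 (lower bound) | any number | $\sqrt2-\epsilon$ | $I^{\Omega(m)}$ |

## 2 RELATED WORK

**Coreset selection.** The reduction from gradient approximation to a submodular distance objective is due to Mirzasoleiman, Bilmes and Leskovec [2]. Wang et al. [1] introduced groups and evaluated the objective over joins. To our knowledge, theirs is the best previous guarantee for GGEM.

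**Relational clustering.** Chen et al. [3] construct relational coresets with an additive error and a size exponential in the doubling dimension. Esmailpour and Sintos [4] give constant-factor algorithms for relational $K$-median, with a fixed number of tables and attributes. In $K$-median each tuple chooses its own center. In GGEM an entire group shares one center and pays for its farthest member, so those results do not approximate $E$.

**Farthest distances.** Krivošija and Munteanu [5] give a $(1+\epsilon)$-approximation for a sum of farthest distances, with explicit point sets and one unconstrained center. Goel, Indyk and Varadarajan [6] showed that enclosing balls approximate farthest distances within $\sqrt2$, and we use that observation. The same constant is a barrier for small data structures that answer farthest-distance queries [5, 7]. Those are space lower bounds. They do not apply here, because the tables answer such queries exactly. Abboud et al. [8] study quadratic-time barriers for 1-center on explicit inputs.

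**Codes in hardness proofs.** Our consistency condition is the one behind the sum-check protocol [9], in Meir's tensor-code form [10]. Codes are also used to create gaps for geometric search problems [8, 11]. Our additions are the covering construction, its realization as a path join, and the soundness argument based on Lemma 4. The standard tools in our algorithm are credited where they are used.

## 3 CORESET SELECTION FRAMEWORK

### 3.1 Tables and Groups

We follow the setting of [1]. A base table $T_0$ and tables $T_1,\dots,T_m$ form a join tree rooted at $T_0$. Each row stores its features and one key for each incident tree edge. Let $I$ count all stored values.

A tuple of the join $T^+$ consists of one row per table, with equal keys along every edge. Its feature vector in $\mathbb R^D$ is the concatenation of the features of these rows, so $D\le I$. We identify tuples with their feature vectors, keep multiplicities, and put $N=|T^+|$. A group key in $T_0$ partitions $T^+$ into nonempty groups $G_1,\dots,G_g$.

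The running times of our algorithms count arithmetic operations on reals, including square roots. Our hard instances use only small integers.

### 3.2 Gradient Approximation Error

For $c\in\mathbb R^D$ and nonempty $C\subseteq T^+$, define

$$f_i(c)=\max_{x\in G_i}\|x-c\|,\qquad f_i(C)=\min_{c\in C}f_i(c),\qquad E(C)=\sum_{i=1}^g|G_i|\,f_i(C).$$

Assign each group to a tuple attaining $f_i(C)$, and let $w_c$ be the total size of the groups assigned to $c$. As in [1], treat each label separately and assume $\|\nabla l(\theta,x)-\nabla l(\theta,x')\|\le L\|x-x'\|$ for all parameters $\theta$. The triangle inequality gives

$$\sup_\theta\Big\|\sum_{x\in T^+}\nabla l(\theta,x)-\sum_{c\in C}w_c\nabla l(\theta,c)\Big\|\le L\cdot E(C).\tag{1}$$

**Problem (GGEM).** Find $C^*\subseteq T^+$ with $1\le|C^*|\le K$ that minimizes $E$. We write $\mathrm{OPT}=E(C^*)$.

We read the normalization in [1] as division by the diameter $\Delta$ of $T^+$, and assume $\Delta>0$. Their objective is then $U(C)=N-E(C)/\Delta$, with optimum $U^*=U(C^*)$. Our statements about $E$ do not depend on this convention.

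### 3.3 Queries without Materialization

The next lemma is standard dynamic programming on a join tree [1, 12].

**Lemma 1.** *After $O(I\log I)$ preprocessing, which implicitly fixes a representative $x_i\in G_i$ for every $i$, each of the following can be computed in time $O(I)$ for any $y\in\mathbb R^D$:*

1. *all sizes $|G_i|$, all distances $\|x_i-y\|$, and any one $x_i$;*
2. *all values $f_i(y)$, and a tuple attaining $f_i(y)$ for one specified $i$;*
3. *a tuple $\mathrm{nn}(y)\in T^+$ nearest to $y$.*

*Proof.* Sort rows into buckets by key and delete rows that occur in no join tuple. For a row $r$ of $T_j$, let $x(r)$ be its features and $y_j$ the corresponding block of $y$. From the leaves upward, compute

$$V(r)=\|x(r)-y_j\|^2+\sum_{j'\text{ child of }j}\ \max_{r'\in T_{j'}\text{ joining }r}V(r').$$

Each maximum is computed once per bucket. Squared distances add over blocks, so $f_i(y)^2$ is the largest $V(r)$ among the base rows of $G_i$. Back pointers recover a tuple attaining it.

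Replacing maxima by minima gives $\mathrm{nn}(y)$. Always taking the first row of a bucket or group defines $x_i$ and gives its distance. Summing within buckets and multiplying over children counts tuples. □

## 4 APPROXIMATION THRESHOLD OF THE GROUP-BASED BOUND

We first describe how a join can encode a set of words (§ 4.1). We use this to examine the utility (§ 4.2) and to prove the lower bound $\sqrt2$ for the error (§ 4.3). We then give the geometric facts behind the matching algorithm (§ 4.4).

### 4.1 From Branching Programs to Joins

Let $\Sigma$ be an alphabet of size $q$. For $x,y\in\Sigma^\ell$, let $\mathrm{agr}(x,y)$ count the positions where they agree. Let $\chi(x)\in\{0,1\}^{q\ell}$ be the position-wise one-hot encoding of $x$.

A *program of width $w$* reads a word once from left to right. It is deterministic, has at most $w$ states at each position, and accepts according to its final state. Its transitions may depend on the position.

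**Lemma 2.** *Let $B\subseteq\Sigma^\ell$ be the set of words accepted by at least one of $J$ programs of width $w$. For any $1\le m\le\ell$, one can construct, in time $\mathrm{poly}(Jw\ell q^{\lceil\ell/m\rceil})$, a path join of $T_0,\dots,T_m$ with one group and $N\le(J+1)q^\ell$ such that:*

1. *if $B\neq\emptyset$, then $\Delta^2=4\ell$;*
2. *if $B=\Sigma^\ell$, then $f_1(c)^2=4\ell$ for every tuple $c$;*
3. *if $a\ge0$ and $\mathrm{agr}(x,y)\le a$ for all $x\in B$, then $\chi(y)$ is a tuple with $f_1(\chi(y))^2\le2\ell+2a$.*

*Proof.* Add a program numbered $0$ that accepts everything. Cut the positions into $m$ nonempty intervals of length at most $\lceil\ell/m\rceil$.

Table $T_i$ has a row for each program $j$, each state at the start of interval $i$, and each subword on that interval. The left key is $j$ with that state. The right key is $j$ with the state reached after reading the subword. The features are the one-hot encoding of the subword, negated if $j\ne0$.

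In $T_1$ keep only rows that start in an initial state, and in $T_m$ only rows that end in an accepting state. Let $T_0$ have a single featureless row, and reset the left keys of $T_1$ so that all its rows join that row.

The join consists of $\chi(y)$ for every $y\in\Sigma^\ell$, and one copy of $-\chi(x)$ for each program $j\ge1$ that accepts $x$. All these vectors have norm $\sqrt\ell$. If $B\ne\emptyset$, two of them are antipodal. If $B=\Sigma^\ell$, each has an antipode. The last claim follows from $\|\chi(y)-\chi(y')\|^2\le2\ell$ and $\|\chi(y)+\chi(x)\|^2=2\ell+2\,\mathrm{agr}(x,y)$. □

### 4.2 Limits of the Utility Guarantee

We use two hypotheses about formulas with $v$ variables [13]. ETH says that, for some $\lambda>0$, 3-SAT has no $O(2^{\lambda v})$-time algorithm. SETH says that, for every $\xi>0$, there is a clause width for which SAT has no $O(2^{(1-\xi)v})$-time algorithm. Our reductions are deterministic. They therefore also exclude bounded-error algorithms under the randomized versions of the stated assumptions.

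**Theorem 1.** *Fix $\beta,\xi,\epsilon>0$.*

*(a) Even for $K=1$, finding a feasible $C$ with $U(C)\ge\beta U^*$ is NP-hard. Under SETH it cannot be done in time $N^{1-\xi}\mathrm{poly}(I)$.*

*(b) Even on a single table, finding a feasible $C$ with $U(C)\ge(1-1/e+\epsilon)U^*$ is NP-hard.*

*Proof.* (a) Take a CNF formula with $v$ variables and $J\ge1$ non-tautological clauses. For each clause, a program of width two accepts the assignments that violate it. Apply Lemma 2 with $q=2$ and $\ell=m=v$.

If the formula is unsatisfiable, then $B=\Sigma^\ell$ and $U^*=0$. A satisfying assignment agrees with each word of $B$ in at most $\ell-1$ positions, so it gives $U^*>0$. Thus any positive ratio decides satisfiability. Here $I=\mathrm{poly}(vJ)$ and $N\le(J+1)2^v$, which gives both claims.

(b) Maximum $K$-coverage is NP-hard to approximate within $1-1/e+\epsilon$ [14]. Given sets $S_1,\dots,S_p$, let $\mathbf e_j$ be the unit vectors of $\mathbb R^{p+2}$ and put $y=(1,1,2)$. Define

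$$a_j=(3\mathbf e_j,0)\quad(j\le p),\qquad b_j^\pm=(-3\mathbf e_j,\pm y)\quad(j\le p+2).$$

One group contains all these points. For each element $i$, a further group $G_i$ contains $b_j^\pm$ for all $j$ with $j>p$ or $i\notin S_j$. Pad these further groups with duplicates to a common size $w$.

The squared distance is $42$ between $a_j$ and $b_j^\pm$, and between $b_j^+$ and $b_{j'}^-$ for $j\ne j'$. It is $24$ between $a_j$ and $b_{j'}^\pm$ for $j\ne j'$, and at most $24$ for all other pairs. Hence every farthest distance equals $\Delta=\sqrt{42}$, except that $f_i(a_j)=\sqrt{24}$ when $i\in S_j$.

So $U(C)$ is $w(1-\sqrt{4/7})$ times the number of elements covered by $\{S_j:a_j\in C\}$. □

### 4.3 Lower Bound for the Error

In Theorem 1(a), a satisfying assignment may be only one position away from $B$. To obtain $\sqrt2$, we need a word that differs from every word of $B$ almost everywhere.

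**Theorem 2.** *Fix $\epsilon>0$. Consider path joins with one group and $K=1$. Suppose an algorithm returns a nonempty set $C\subseteq T^+$, of any size, such that*

$$E(C)\le(\sqrt2-\epsilon)\,\mathrm{OPT}\qquad\text{or}\qquad U(C)\ge U^*-(1-1/\sqrt2-\epsilon)N.$$

*(a) It cannot run in time $2^{\log^{O(1)}I}$, unless every problem in NP can be solved in quasi-polynomial time.*

*(b) Under ETH, there are $\kappa>0$ and $m_0$, depending only on $\epsilon$, such that it cannot run in time $O(I^{\kappa m})$ for any fixed $m\ge m_0$.*

<u>Notation.</u> The following symbols are local to this subsection. Fix an integer $k\ge2$ and put

$$\delta=2^{1-k},\qquad\gamma=4^{-k},\qquad t=(3^k-1)/2,\qquad s=3t.$$

Let $\Phi$ be a nonempty 3-CNF formula with $v$ variables and no repeated clauses. Every clause has three literals, possibly repeated.

Choose $b,h$ with $b^h\ge v$. Let $\Gamma\subseteq\mathbb F_q^p$ be a linear code of dimension $b$ whose first $b$ coordinates carry the message. We require distinct codewords to agree in at most $\gamma p/h$ coordinates. The proof of Theorem 2 will specify these parameters.

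A *word* is a map $y:[p]^h\to\mathbb F_q$, read in lexicographic order, so $\ell=p^h$. Identify the variables with distinct positions in $[b]^h$. For a variable $u=(u_1,\dots,u_h)$, call $y$ *$u$-consistent* if

$$\big(y(\pi,a,u_{j+1},\dots,u_h)\big)_{a\in[p]}\in\Gamma\qquad\text{for all }j\in[h]\text{ and }\pi\in[p]^{j-1}.\tag{2}$$

If $y$ is $u$-consistent and $y(u)\in\{0,1\}$, we say that $y$ *assigns* $y(u)$ to $u$. Every word thus induces a partial Boolean assignment. A partial assignment *satisfies* a clause if it makes one of its literals true. Two partial assignments *conflict* if they give opposite values to some variable.

**Lemma 3.** *Every complete Boolean assignment is induced by some word. Words that induce conflicting assignments agree in at most $\gamma\ell$ positions.*

*Proof.* Extend the assignment by zeros to $[b]^h$, and encode with $\Gamma$ along each axis in turn. By linearity, every axis-parallel line of the result is a codeword. The values on $[b]^h$ are unchanged. This proves the first claim.

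Suppose $y,y'$ conflict at $u$. Let $D_j$ be the set of $\pi\in[p]^j$ such that they differ at $(\pi,u_{j+1},\dots,u_h)$. Then $|D_0|=1$. For $\pi\in D_{j-1}$, the two codewords in (2) differ at $a=u_j$. Hence $\pi$ has at least $(1-\gamma/h)p$ extensions in $D_j$. It follows that $|D_h|\ge(1-\gamma/h)^h\ell\ge(1-\gamma)\ell$. □

**Lemma 4.** *Suppose $\Phi$ is unsatisfiable. Let $Y$ be a family of partial assignments such that every set of at most $t$ clauses is satisfied by some member. Then $Y$ has $2^k$ pairwise conflicting members.*

*Proof.* Put $t_0=0$ and $t_j=3t_{j-1}+1$, so that $t_k=t$. Call a family *$j$-rich* if every set of at most $t_j$ clauses is satisfied by some member. We show by induction that a $j$-rich family has $2^j$ pairwise conflicting members. A $0$-rich family is nonempty, which is the base case.

Let $Y$ be $j$-rich. For a literal $z$, let $Y_z$ consist of the members that make $z$ true. Call $z$ *good* if $Y_z$ is $(j-1)$-rich.

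Every clause has a good literal. Otherwise, for each of its three literals $z$, choose at most $t_{j-1}$ clauses that no member of $Y_z$ satisfies simultaneously. Together with the original clause, these are at most $t_j$ clauses, so some member of $Y$ satisfies them all. That member lies in one of the three families $Y_z$, a contradiction.

If no two good literals were complementary, making all good literals true would satisfy $\Phi$. So $u$ and $\neg u$ are both good for some variable $u$. By induction, each of $Y_u$ and $Y_{\neg u}$ has $2^{j-1}$ pairwise conflicting members. Members from different families conflict at $u$. □

For a list $\Psi$ of $t$ clauses, repetitions allowed, consider the words that assign values to all variables of $\Psi$ and satisfy $\Psi$. Let $H_\Psi(x)$ be the largest agreement of $x$ with such a word, or $-\infty$ if there is none. Define

$$B=\{x:\ H_\Psi(x)<\delta\ell\text{ for some }\Psi\}.$$

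**Lemma 5.** *If $\Phi$ is satisfiable, some word agrees with every $x\in B$ in fewer than $\delta\ell$ positions. If $\Phi$ is unsatisfiable, $B$ contains every word.*

*Proof.* Let $y$ induce a complete satisfying assignment. Then $\mathrm{agr}(x,y)\le H_\Psi(x)$ for all $x$ and $\Psi$. This proves the first claim.

Suppose $\Phi$ is unsatisfiable and $x\notin B$. The partial assignments induced by words $y$ with $\mathrm{agr}(x,y)\ge\delta\ell$ meet the hypothesis of Lemma 4. So $2^k$ of these words conflict pairwise.

Their sets of agreement with $x$ have size at least $\delta\ell$. By Lemma 3, any two of these sets share at most $\gamma\ell$ positions. As in the usual Johnson-type count, their union has size at least

$$2^k\delta\ell-\binom{2^k}{2}\gamma\ell\ \ge\ 2\ell-\ell/2\ >\ \ell,$$

which is impossible. □

It remains to recognize $B$ with programs of small width.

**Lemma 6.** *For each $\Psi$, a program of width $w=(\ell+2)^{hpq^s}$ decides whether $H_\Psi(x)<\delta\ell$. It can be constructed in time $\mathrm{poly}(w)$.*

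*Proof.* Let $u^1,\dots,u^s$ be the variables of the $s$ literal occurrences in $\Psi$. For a prefix $\pi\in[p]^j$, its *block* is the set of positions that start with $\pi$.

For $z\in\mathbb F_q^s$, let $H_\pi(z)$ be the largest agreement with $x$ on this block among words $y$ on the block such that:

- $y(\pi,u^i_{j+1},\dots,u^i_h)=z_i$ for all $i\in[s]$;
- all constraints (2) for $u^1,\dots,u^s$ whose lines lie inside the block hold.

If there is no such word, put $H_\pi(z)=-\infty$.

For $j=h$ the block is one position. Then $H_\pi(z)=-\infty$ unless all $z_i$ are equal, in which case it is $1$ or $0$ according to whether $z_1=x(\pi)$.

For $j<h$, the constraints inside the block are those inside its $p$ child blocks, together with one line across the children for each $u^i$. Once the values on these $s$ lines are fixed, the children can be optimized independently. Therefore

$$H_\pi(z)=\max\Big\{\sum_{a=1}^pH_{\pi a}(c^1_a,\dots,c^s_a)\ :\ c^i\in\Gamma\text{ and }c^i_{u^i_{j+1}}=z_i\text{ for all }i\Big\}.\tag{3}$$

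Blocks are intervals in the reading order. For each of the $h$ proper prefixes of the current position, the program stores the arrays of the children already read. When a block ends, it applies (3) and discards the children's arrays. It thus stores at most $hp$ arrays, each with $q^s$ entries in $\{-\infty,0,\dots,\ell\}$. This gives the stated width.

Finally, $H_\Psi(x)$ is the maximum of the root array over the Boolean vectors $z$ that satisfy $\Psi$. A vector that gives two values to one variable automatically has entry $-\infty$. Evaluating (3) involves at most $q^{bs}\le w$ choices of codewords, so all transitions can be tabulated in time $\mathrm{poly}(w)$. □

*Proof of Theorem 2.* Choose $k$ so large that $\zeta=\sqrt{(1+\delta)/2}$ satisfies $(\sqrt2-\epsilon)\zeta<1$ and $\zeta<1/\sqrt2+\epsilon$.

There are at most $(2v)^{3t}\le(2\ell)^s$ lists $\Psi$. Apply Lemma 2 to their programs. The construction time, and hence $I$, is at most

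$$2^{O(hpq^s\log\ell)}\cdot q^{O(\ell/m)},\tag{4}$$

where the implied constants do not depend on $m$.

Run the assumed algorithm. Declare $\Phi$ satisfiable exactly when some $c\in C$ has $f_1(c)^2<4\ell$. By Lemma 1, this test takes $|C|$ passes over the tables. We check that it is correct.

- If $\Phi$ is unsatisfiable, Lemmas 5 and 2 show that no tuple passes the test.
- If $\Phi$ is satisfiable and $B=\emptyset$, every tuple passes.
- If $\Phi$ is satisfiable and $B\ne\emptyset$, the same lemmas give $\Delta^2=4\ell$ and $\mathrm{OPT}\le\zeta N\Delta$. Either assumed guarantee then implies $E(C)<N\Delta$, so some tuple of $C$ passes.

(a) Take $b=2$, $h=\lceil\log_2v\rceil$, and a prime $p=q$ between $h/\gamma$ and $2h/\gamma$. Let $\Gamma$ consist of the evaluations of affine functions on $\mathbb F_q$. Distinct codewords agree in at most $1\le\gamma p/h$ coordinates. Take $m=\ell$. Since $\log\ell=O(\log v\log\log v)$ and $s$ is constant, (4) is $2^{\log^{O(1)}v}$. A quasi-polynomial algorithm would therefore solve 3-SAT in quasi-polynomial time.

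(b) Take $h=2$, $b=\lceil\sqrt v\rceil$, and a fixed prime $q>2/\gamma$. Varshamov's construction [15] gives linear codes of positive constant rate at every fixed relative distance below $1-1/q$, in time $2^{O(p)}$. So we can take relative distance $1-\gamma/2$ and $p=O(b)$. Permuting coordinates puts the message first.

Now $\ell=O(v)$, and (4) is at most $2^{av/m+o(v)}$ for a constant $a=a(\epsilon)$. An $O(I^{\kappa m})$-time algorithm, followed by the test, would solve 3-SAT in time $2^{(a\kappa+a/m)v+o(v)}$. For $\kappa=\lambda/(4a)$ and $m\ge4a/\lambda$, this contradicts ETH. □

### 4.4 Connection between Groups and Enclosing Balls

The first part of the next lemma is the geometric fact behind [6]. The second is due to Bădoiu and Clarkson [16].

**Lemma 7.** *Let $o$ and $r$ be the center and radius of the minimum enclosing ball of $G_i$. For every $c\in\mathbb R^D$,*

$$\sqrt{r^2+\|o-c\|^2}\ \le\ f_i(c)\ \le\ r+\|o-c\|.\tag{5}$$

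*For $0<\eta<1$, a point $z$ with $\|z-o\|\le\eta r$ can be computed in time $O(I/\eta^2)$.*

*Proof.* The upper bound is the triangle inequality. By optimality of the ball, $o$ is a convex combination of points of $G_i$ at distance exactly $r$ from $o$. With the same coefficients, the average of $\|x-c\|^2$ is $r^2+\|o-c\|^2$. This gives the lower bound.

Start with $z_1\in G_i$ and put $z_{j+1}=(jz_j+x)/(j+1)$, where $x\in G_i$ is farthest from $z_j$. From (5) and $\|x-o\|\le r$ we get $\langle x-o,z_j-o\rangle\le0$. Hence

$$(j+1)^2\|z_{j+1}-o\|^2\le j^2\|z_j-o\|^2+r^2,$$

and so $\|z_j-o\|\le r/\sqrt j$. Each step takes time $O(I)$ by Lemma 1. □

## 5 ENCORE ALGORITHM

### 5.1 Algorithm Overview

In *weighted metric $K$-median*, one selects at most $K$ facilities from a given list to minimize the weighted sum of distances from clients to their nearest selected facility. Let $\alpha$ be the constant ratio of any polynomial-time algorithm for it. Local search achieves any constant $\alpha>3$ [17].

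**Theorem 3.** *Let $0<\epsilon<1/2$ and $\tau=I\cdot\log^{O(1)}(IN)\cdot(K/\epsilon)^{O(1/\epsilon^2)}$. For every acyclic join, each of the following can be computed with probability at least $2/3$, together with the weights in (1):*

*(a) a set $C\subseteq T^+$ of $O(K\log(1/\epsilon))$ tuples with $E(C)\le(\sqrt2+\epsilon)\mathrm{OPT}$, in time $\tau$;*

*(b) a set of at most $K$ tuples with $E(C)\le(\sqrt2+\epsilon)\mathrm{OPT}$, in time $\tau+(K/\epsilon)^{O(K/\epsilon^2)}$;*

*(c) a set of at most $K$ tuples with $E(C)\le(\sqrt{1+\alpha^2}+\epsilon)\mathrm{OPT}$, in time $\tau$.*

*In (a) and (b), also $U(C)\ge U^*-(1-1/\sqrt2+\epsilon)N$.*

Let $\eta$ be a sufficiently small constant multiple of $\epsilon$. Put $K'=K(1+\lceil\ln(4/\eta)\rceil)$ and $\sigma=\lceil\eta^{-2}\rceil$. Write $d(x,C)=\min_{c\in C}\|x-c\|$.

**Algorithm 1: ENCORE**

```
Input:  Tables T_0, ..., T_m, budget K, accuracy η.
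Output: A coreset C ⊆ T+ and its weights.
1  Seed a rough solution A from the group representatives.
2  If E(A) = 0, set C = A and go to line 8.
3  Use A to draw a weighted sample of groups.
4  Approximate the enclosing-ball center of each sampled group.
5  Compress these centers to a weighted set Z.
6  F = { nn(y) : y is a mean of σ points of Z, repetitions allowed }.
7  Select C ⊆ F for the median problem with clients Z.
8  Assign every group to C, and return C with its weights.
```

The algorithm has three components: ❶ group sampling (lines 1–3, § 5.2), ❷ candidate generation (lines 4–6, § 5.3), and ❸ selection and weighting (lines 7–8, § 5.4).

### 5.2 Group Sampling

Line 1 uses the seeding procedure of Arthur and Vassilvitskii [18, § 5], with unsquared distances. It draws one point uniformly from a multiset. It then draws $K-1$ more, each with probability proportional to its distance from the points already drawn, stopping early if all distances vanish. The expected sum of distances is at most $4(\ln K+2)$ times the optimal $K$-median cost.

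We run it on the representatives $x_i$ with multiplicities $|G_i|$. By Lemma 1 this takes time $O(KI)$. The optimal median cost is at most $\mathrm{OPT}$, because $d(x_i,C^*)\le f_i(C^*)$. Moreover,

$$f_i(A)\le f_i(x_i)+d(x_i,A)\le2f_i(C^*)+d(x_i,A).$$

By Markov's inequality, with probability at least $0.9$,

$$E(A)\le\Lambda\cdot\mathrm{OPT},\qquad\Lambda=10(4\ln K+10).\tag{6}$$

Line 3 is sensitivity sampling [19]. Let $a(i)\in A$ attain $f_i(A)$, and let $W_a=\sum_{i:a(i)=a}|G_i|$. Let $K_0\le K$ be the number of $a$ with $W_a>0$. Draw $M$ independent indices $i_1,\dots,i_M$ from the distribution

$$p_i=\frac12\left(\frac{|G_i|f_i(A)}{E(A)}+\frac{|G_i|}{K_0W_{a(i)}}\right).$$

Put $\omega_j=|G_{i_j}|/(Mp_{i_j})$ and $\widetilde E(C)=\sum_j\omega_jf_{i_j}(C)$.

**Lemma 8.** *Assume (6) and $E(A)>0$. For some $M=O(K^2\Lambda^2K'\eta^{-2}\log N)$, with probability at least $0.9$, every $C\subseteq T^+$ with $1\le|C|\le K'$ satisfies*

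$$|\widetilde E(C)-E(C)|\le\eta\max\{\mathrm{OPT},E(C)\}.$$

*Proof.* Fix $C$. If $a(i)=a$, passing through any point of $G_i$ gives $d(a,C)\le f_i(A)+f_i(C)$. Averaging over these groups with weights $|G_i|$ gives $d(a,C)\le(E(A)+E(C))/W_a$.

Also $f_i(C)\le f_i(A)+d(a(i),C)$. Consequently,

$$0\le\frac{|G_i|f_i(C)}{p_i}\le2K\big(E(A)+E(C)\big)\le2K(\Lambda+1)\max\{\mathrm{OPT},E(C)\}.$$

The estimate $\widetilde E(C)$ is an average of $M$ independent such terms and has mean $E(C)$. Hoeffding's inequality bounds its failure probability by $2\exp\big(-M\eta^2/(2K^2(\Lambda+1)^2)\big)$. There are at most $N^{K'}$ sets $C$, and a union bound completes the proof. □

### 5.3 Candidate Generation

Let $o_j$ and $r_j$ be the center and radius of the minimum enclosing ball of $G_{i_j}$. Line 4 uses Lemma 7 to compute $z_j$ with $\|z_j-o_j\|\le\eta r_j$.

Line 5 applies the dimension-free median coreset of Braverman, Jiang, Krauthgamer and Wu [20, Corollary 4.18]. In time $D\cdot\mathrm{poly}(M,K',1/\eta)$, it returns a set $Z$ of $\mathrm{poly}(K'/\eta)$ points with positive weights $u_z$. With probability at least $0.9$, every set $C$ of at most $K'$ centers satisfies

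$$P(C):=\sum_{z\in Z}u_z\,d(z,C)\ \in\ (1\pm\eta)\sum_j\omega_j\,d(z_j,C).\tag{7}$$

Let $P_F$ be the minimum of $P$ over sets of at most $K$ tuples from $F$. The next lemma combines Weiszfeld's reweighting [21] with the sample-mean argument of Inaba, Katoh and Imai [22].

**Lemma 9.** $P_F\le(1+3\eta)P(C^*)$.

*Proof.* Partition $Z$ according to the nearest tuple of $C^*$. Fix a nonempty part with center $c^*$. All sums below run over this part. Put $\lambda_z=\|z-c^*\|$ and $S=\sum u_z\lambda_z$. It suffices to find $c\in F$ with $\sum u_z\|z-c\|\le(1+3\eta)S$.

If some $\lambda_z=0$, then $\mathrm{nn}(z)\in F$ has the same features as $c^*$, and we are done.

Otherwise, let $W=\sum u_z/\lambda_z$, and consider the distribution that gives $z$ probability $u_z/(\lambda_zW)$. Let $\mu$ be its mean and $V$ its mean squared distance from $\mu$. For every $c$,

$$\sum\frac{u_z}{\lambda_z}\|z-c\|^2=W\big(V+\|\mu-c\|^2\big).$$

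In particular, $S=W(V+\rho^2)$, where $\rho=\|\mu-c^*\|$.

The mean of $\sigma$ independent draws has expected squared distance $V/\sigma$ from $\mu$. Hence some mean $y$ in line 6 has $\|y-\mu\|\le\eta\sqrt V$. The tuple $c=\mathrm{nn}(y)$ is at least as close to $y$ as $c^*$ is, so $\|\mu-c\|\le\rho+2\eta\sqrt V$. Using $2\rho\sqrt V\le V+\rho^2$ and $\eta\le1$, we get

$$V+\|\mu-c\|^2\le(1+6\eta)(V+\rho^2).$$

Finally, $\|z-c\|\le\lambda_z/2+\|z-c\|^2/(2\lambda_z)$. Summing with weights $u_z$ gives

$$\sum u_z\|z-c\|\le S/2+(1+6\eta)S/2=(1+3\eta)S.\qquad\square$$

### 5.4 Selection and Weighting

*Proof of Theorem 3.* With probability at least $0.7$, we have (6), the conclusion of Lemma 8, and (7). We assume these events. If line 2 applies, the output is optimal, so suppose it does not.

**Selection.** Line 7 finds $C\subseteq F$ with $|C|\le K'$ and $P(C)\le\beta P_F$, as follows.

For (b), enumerate all sets of at most $K$ candidates. This gives $\beta=1$.

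For (c), run the median algorithm with clients $Z$ and facilities $F$. This gives $\beta=\alpha$.

For (a), start from a 4-approximation found by local search. Then add $K\lceil\ln(4/\eta)\rceil$ candidates one at a time, each time choosing the one that decreases $P$ most.

The standard greedy argument [23] applies. Adding all tuples of an optimal $K$-subset of $F$ decreases $P$ by at least $P(C)-P_F$. For each client, the decrease is realized by a single tuple of that subset. So one of its tuples decreases $P$ by at least $(P(C)-P_F)/K$. The final excess over $P_F$ is therefore at most $3P_F\cdot\eta/4$. This gives $\beta=1+\eta$.

**Error.** Put $R=\sum_j\omega_jr_j$ and $Q(C)=\sum_j\omega_j\,d(o_j,C)$. Replacing each $o_j$ by $z_j$ changes $Q$ by at most $\eta R$. By (7) and Lemma 9,

$$Q(C)\le\eta R+\beta\,\frac{(1+3\eta)(1+\eta)}{1-\eta}\,\big(Q(C^*)+\eta R\big).$$

Since $\beta$ is bounded by a constant, the upper bound in (5) gives

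$$\widetilde E(C)\le R+Q(C)\le(1+O(\eta))\sum_j\omega_j\big(r_j+\beta\,d(o_j,C^*)\big).$$

By Cauchy–Schwarz and the lower bound in (5),

$$r_j+\beta\,d(o_j,C^*)\le\sqrt{1+\beta^2}\,\sqrt{r_j^2+d(o_j,C^*)^2}\le\sqrt{1+\beta^2}\;f_{i_j}(C^*).$$

Thus $\widetilde E(C)\le(1+O(\eta))\sqrt{1+\beta^2}\,\widetilde E(C^*)$.

Lemma 8 gives $\widetilde E(C^*)\le(1+\eta)\mathrm{OPT}$. It also gives $E(C)\le\widetilde E(C)/(1-\eta)$ whenever $E(C)>\mathrm{OPT}$. In all cases,

$$E(C)\le(1+O(\eta))\sqrt{1+\beta^2}\cdot\mathrm{OPT}.$$

The choice of $\eta$ yields the three stated ratios.

**Utility.** Always $E(C)\le N\Delta$. In (a) and (b) we therefore have

$$U^*-U(C)=\frac{E(C)-\mathrm{OPT}}{\Delta}\le\Big(1-\frac1{\sqrt2+\epsilon}\Big)N\le\Big(1-\frac1{\sqrt2}+\epsilon\Big)N.$$

**Complexity Analysis.** We have $M=\mathrm{poly}(K/\epsilon)\log N$ and $|F|\le|Z|^\sigma=(K/\epsilon)^{O(1/\epsilon^2)}$.

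- Preprocessing and lines 1–5 take time $O(I\log I)+I\cdot\mathrm{poly}(K,1/\epsilon,\log N)$.
- Line 6 and the table of distances among $Z\cup F$ take time $I\cdot(K/\epsilon)^{O(1/\epsilon^2)}$.
- Line 7 takes time polynomial in $|Z|$, $|F|$ and $K'$ for (a) and (c), and $(K/\epsilon)^{O(K/\epsilon^2)}$ for (b).
- Line 8 takes time $O(K'I)$ by Lemma 1.

Adding these bounds gives the stated running times. □

**Discussion.** With one group and $K=1$, GGEM asks for the join tuple whose largest distance to the other tuples is smallest. Theorems 2 and 3 show that this *discrete 1-center* problem on acyclic joins also has approximation threshold exactly $\sqrt2$.

Three limits of the results should be noted.

1. As in [1], we optimize the upper bound in (1). The best true gradient error for a particular loss may be smaller.
2. If $K$ is unrestricted, at most $K$ tuples are allowed, and the time must be polynomial, the threshold is not determined. It lies between $\sqrt2$ and $\sqrt{1+\alpha^2}$, and local search makes the latter $\sqrt{10}+\epsilon$. A recent preprint [24] gives the ratio $1+2/e+\epsilon$ for metric $K$-median. With arbitrary client weights that ratio would yield about $2.003$ here, but we do not rely on it.
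3. The factor $(K/\epsilon)^{O(1/\epsilon^2)}$ is large. Our results are theoretical, and we make no claim about practical speed.

## 6 CONCLUSION

We showed that the group-based gradient error bound over an acyclic join can be minimized within $\sqrt2+\epsilon$, with only polylogarithmic dependence on the join size. This holds with the exact budget when $K$ is fixed, and with $O(\log(1/\epsilon))$ times the budget for every $K$. Under ETH, any better constant needs time $I^{\Omega(m)}$, however many tuples are returned. Whether $\sqrt2+\epsilon$ is achievable in polynomial time with the exact budget for every $K$ remains open.
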